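# Multiscale regression on unknown manifolds at the exact minimax rate, without quasi-orthogonality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of functions of nonuniform regularity on an unknown $d$-dimensional manifold in $\mathbb R^D$. For the tree approximation classes $\mathcal B_s^\ell$, Liao, Maggioni and Vigogna obtained the adaptive rate $(\log n/n)^{2s/(2s+d)}$, for polynomial orders $\ell\le1$ and under a quasi-orthogonality hypothesis on the unknown function. We remove this hypothesis, remove the logarithm, and allow every order. The resulting rate $n^{-2s/(2s+d)}$ is minimax optimal, and the constants do not depend on $D$. The estimator carries each local fit to finer scales by repeated projection, a step that uses no further labels. An example shows that the usual bias–variance bound over partitions cannot give the same result. The cost remains quasilinear in $n$ and linear in $D$.

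## 1 Introduction

Data with many coordinates often have few degrees of freedom, and functions of such data are seldom equally smooth everywhere. A regression method should benefit from both facts without being told the geometry or the location of the singularities. It should also remain affordable in large ambient dimension.

For Hölder functions of order $s$ on $[0,1]^D$, the minimax mean squared error is of order $n^{-2s/(2s+D)}$ [19]. On a $d$-dimensional manifold, local linear regression replaces $D$ by $d$ [2, 7]. Up to logarithms, so do Gaussian process priors [17] and neural networks [14]. Seo and Kim [16] attain the Hölder rate with polynomials of any order in estimated tangent coordinates, for known smoothness and fixed $D$.

Nonuniform regularity is naturally measured by tree approximation [8]. Adaptive estimators on dyadic partitions were developed in [3, 4]. More recent work treats neural networks on the same classes [13] and empirically optimal decision trees [20]. These constructions use the ambient coordinates. Their approximation spaces are nested, so the corrections made at different scales are orthogonal.

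Liao, Maggioni and Vigogna [12] instead fit polynomials in $d$ local principal coordinates, supplied by geometric multi-resolution analysis (GMRA) [1, 11]. The local spaces then have dimension independent of $D$, but they are no longer nested. The main theorem of [12] therefore assumes that the corrections of the unknown function are *quasi-orthogonal*. It gives the rate $(\log n/n)^{2s/(2s+d)}$ on the class $\mathcal B_s^\ell$ for $\ell\in\{0,1\}$. We know of no later improvement for these classes.

We strengthen that theorem in four ways, using a different estimator:

1. Quasi-orthogonality is dropped, and no condition on the function replaces it.
2. The rate becomes $n^{-2s/(2s+d)}$, with a matching lower bound.
3. All orders $\ell$ are covered. For $\ell\ge2$ we use an angle condition that holds automatically at fine scales of a compact $C^1$ manifold.
4. The failure probability is $O(\exp(-n^c))$ rather than polynomially small.

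The first point is the main difficulty. Corrections that are individually below the noise level can add up along a branch of the tree (Proposition 5). We show that the part which adds up is determined by the coarse fit and the geometry. It can be computed from the covariates with an error that decays geometrically with depth, and can therefore be thresholded below $n^{-1/2}$.

Several ingredients are borrowed. Predicting fine scales from coarse ones underlies Harten's multiresolution framework [10], and compositions of local projections appear in [1]. Inequality (5) below is a version of Temlyakov's democracy estimate [18]. The last stage of the estimator is CART pruning [5] on an independent sample, analyzed as by Gey and Nédélec [9]. For $\ell=0$ this known technique already removes the logarithm, so our contribution concerns $\ell\ge1$.

Section 2 describes the geometric assumptions. Section 3 presents the estimator and the results, and Section 4 its cost. Section 5 proves the main theorem, with auxiliary proofs in Appendix A.

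**Notation.** We write $\|\cdot\|$ for the Euclidean, operator or $L^2(\rho)$ norm. For a set $C$, let $\|u\|_C=\|u\mathbf 1_C\|$ and $\operatorname{osc}_Cu=\sup_Cu-\inf_Cu$. Let $E_C$ and $\operatorname{sd}_C$ be the mean and standard deviation given $x\in C$. Their empirical versions $\widehat E_C$ and $\widehat{\operatorname{sd}}_C$ use the first $n$ samples, of which $n_C$ fall in $C$. Put $\|u\|_{C,n}^2=n^{-1}\sum_{i\le n}u(x_i)^2\mathbf 1_C(x_i)$. Truncation to $[-M,M]$ is denoted by $T$.

**Setup.** We observe $2n$ independent copies $(x_i,y_i)$ of a pair $(x,y)$, where

- $x$ has an unknown law $\rho$ supported on $\mathcal M\subset\mathbb R^D$;
- $y=f(x)+\zeta$ and $\|f\|_\infty\le M$;
- $\mathbb E[\zeta\mid x]=0$ and $\mathbb E[e^{|\zeta|/\sigma}\mid x]\le2$, which includes sub-Gaussian noise.

As in [12], $d$ and $M$ are known.

## 2 Geometric multi-resolution analysis

A tree $\mathcal T$ consists of families $\Lambda_j$, $j\ge j_{\min}$, of cells of positive measure. Cells at different scales count as different nodes. Let $c_C$ and $\Sigma_C$ be the mean and covariance of $x$ on a cell $C$, and $\lambda_1^C\ge\lambda_2^C\ge\cdots$ the eigenvalues of $\Sigma_C$. Let $\Pi_C$ be the projector onto the span $V_C$ of the first $d$ eigenvectors. The assumptions of [12] are the following, for $C\in\Lambda_j$.

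- **(A1)** $\Lambda_{j+1}$ refines $\Lambda_j$, and each cell has at most $a$ children.
- **(A2)** $\Lambda_j$ is a finite partition of $\mathcal M$, up to null sets.
- **(A3)** $\#\Lambda_j\le2^{jd}/\theta_1$.
- **(A4)** $\|x-c_C\|\le r_C:=\theta_22^{-j}$ almost surely on $C$.
- **(A5)** $\lambda_d^C\ge\theta_34^{-j}/d$ and $\lambda_{d+1}^C\le\theta_4\lambda_d^C$, where $\theta_3>0$ and $\theta_4<1$.

In practice the tree is built from a separate sample [11]. Like [12], we regard it as given and as satisfying the assumptions at all scales. Our upper bound does not use (A3).

We write $B'$ for the parent of $B$ and $\mathcal D_m(C)$ for the descendants of $C$ after $m$ generations. The relation $B\preceq C$ means $B\in\mathcal D_m(C)$ for some $m\ge0$, and $B\prec C$ excludes $m=0$. There are $N_0=\#\Lambda_{j_{\min}}$ roots.

A *subtree* $\mathcal S$ is a set of nodes, possibly empty, closed under taking parents. If $\mathcal S$ is finite, the nodes outside it that are roots or have their parent in it form a partition $\Lambda(\mathcal S)$, with $\#\Lambda(\mathcal S)\le N_0+a\#\mathcal S$.

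For $\ell\ge2$ only, we also use:

- **(A6)** There is $\theta_5>0$ such that $\|\Pi_Bu\|\ge\theta_5\|u\|$ whenever $B\preceq C$ and $u\in V_C$.

On a manifold, this only requires discarding some coarse scales, as is already allowed in [12]. No density is needed.

**Proposition 1.** *Let $\mathcal M$ be a compact $d$-dimensional $C^1$ submanifold, and assume (A1), (A2), (A4), (A5). If $j_{\min}$ is large enough, then (A6) holds with $\theta_5=1/2$.*

## 3 Multiscale polynomial regression

Fix $\ell\ge0$. Let $\mathcal V_C$ be the space of polynomials of degree at most $\ell$ in $\Pi_Cx$, and $P_C$ the least squares projection onto $\mathcal V_C$ under $E_C$. Define
$$
g_C=P_Cf,\qquad f_C=Tg_C,\qquad W_B=(f_B-f_{B'})\mathbf 1_B,\qquad \Delta_C^2=\sum_{B\in\mathcal D_1(C)}\|W_B\|^2 .
$$
For a partition $\Lambda$, put $f_\Lambda=\sum_{C\in\Lambda}f_C\mathbf 1_C$. Let $\mathcal T(\tau)$ be the smallest subtree containing every $C$ with $\Delta_C\ge\tau$.

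**Definition 2 (model class $\mathcal B_s^\ell$).** For $s>0$ and $p=2d/(2s+d)$, we say that $f\in\mathcal B_s^\ell$ if
$$
|f|_s^p:=\sup_{\tau>0}\tau^p\,\#\mathcal T(\tau)<\infty .
$$

The definition in [12] also takes a supremum over admissible trees, so our class contains theirs. As shown there, it includes Hölder functions of order $s\in(\ell,\ell+1]$ on smooth closed manifolds with the volume measure, as well as discontinuous functions. The quasi-orthogonality hypothesis of [12] requires a constant $Q$ such that
$$
\|f-f_{\Lambda(\mathcal S)}\|^2\le Q\sum_{C\notin\mathcal S}\Delta_C^2 \tag{QO}
$$
for all finite nonempty subtrees. We never assume it.

### 3.1 Local estimators

Let $\widehat{\mathcal V}_C$ and $\widehat P_C$ be obtained by principal component analysis (PCA) and least squares on those of the first $n$ samples that lie in $C$. Ties are broken by a fixed measurable rule. Put
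$$
t_m=Me^{-\sqrt m}/\sqrt n .
$$

**Algorithm 1 (estimator $\widehat f_R$ on a cell $R$, with parameter $\kappa$).** If $n_R=0$, return $0$. Otherwise set $\widehat h_R=\widehat P_Ry$ and $F_R=T\widehat h_R$, and declare $R$ *visited* and *updated*. For $m=1,2,\dots$, consider each $B\in\mathcal D_m(R)$ with a visited parent and $n_B\ge2^{m/4}$.

1. Compute $\widehat h_B=\widehat P_B(T\widehat h_{B'})$.
2. Declare $B$ visited if $\widehat{\operatorname{sd}}_B(\widehat h_B)\le\kappa M2^{-m/2}$.
3. If $B$ is visited and $\|T\widehat h_B-F_{B'}\|_{B,n}>t_m$, declare it updated and set $F_B=T\widehat h_B$. Otherwise set $F_B=F_{B'}$.

Return $\widehat f_R(x)=F_B(x)$, where $B$ is the finest visited cell containing $x$.

The labels enter only through $\widehat h_R$. All later regressions are noiseless.

### 3.2 Adaptive partitions

The second half of the sample decides on which cells to use the labels.

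**Algorithm 2 (pruning).** For a finite subtree $\mathcal S$, let $\widehat f_{\mathcal S}=\sum_{R\in\Lambda(\mathcal S)}\widehat f_R\mathbf 1_R$. Return $\widehat f=\widehat f_{\widehat{\mathcal S}}$, where $\widehat{\mathcal S}$ minimizes
$$
\sum_{i=n+1}^{2n}\big(y_i-\widehat f_{\mathcal S}(x_i)\big)^2+\kappa M^2\,\#\mathcal S .
$$

We call a constant *structural* if it depends only on $d,\ell,a,\theta_2,\theta_3,\theta_4,M,\sigma$, and on $\theta_5$ when $\ell\ge2$. Our main result is the following.

**Theorem 3.** *Let $\ell\ge0$. Assume (A1), (A2), (A4), (A5), and also (A6) if $\ell\ge2$. There is a structural $\kappa_0$ such that, for all $\kappa\ge\kappa_0$, $s>0$, $n\ge1$ and $f\in\mathcal B_s^\ell$ with $\|f\|_\infty\le M$:*

*(a)* $\displaystyle\quad\mathbb E\|f-\widehat f\|^2\le c_0\Big(|f|_s^p\,n^{-\frac{2s}{2s+d}}+\frac{N_0}n\Big)$;

*(b)* $\displaystyle\quad\mathbb P\Big\{\|f-\widehat f\|^2>c_0\big(|f|_s^p+N_0\big)n^{-\frac{2s}{2s+d}}\Big\}\le c_0\exp(-n^{1/c_0})$.

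*The constant $c_0$ depends only on $s$, $\kappa$ and the structural parameters.*

The estimator uses neither $s$ nor $|f|_s$. For Hölder functions of order $s>2$, the gain over [12] is polynomial in $n$, since order $\ell=1$ only yields the exponent $4/(4+d)$. The dependence on both $n$ and $|f|_s$ is optimal.

**Proposition 4.** *Suppose in addition that $\rho(C)\asymp2^{-jd}$ for $C\in\Lambda_j$, and that $\zeta$ is independent Gaussian noise of fixed positive variance. For every $L>0$ and all large $n$,*
$$
\inf_{\widetilde f}\ \sup_{|f|_s\le L,\ \|f\|_\infty\le M}\mathbb E\|f-\widetilde f\|^2\ge cL^pn^{-\frac{2s}{2s+d}},
$$
*where $c>0$ does not depend on $L$ or $n$.*

The next result shows that the geometric assumptions do not control $Q$. It also shows that Theorem 3(a) cannot be obtained by balancing the bias of $f_\Lambda$ against $\#\Lambda/n$.

**Proposition 5.** *Let $d=\ell=1$ and $M=2$. For every integer $L\ge2$ there are a measure on finitely many disjoint segments in $\mathbb R^{L+1}$, a tree with one root satisfying (A1)–(A5) with absolute constants, a function with $\|f\|_\infty\le1$, and an integer $n$, such that (QO) forces $Q\ge L/81$ and, for every $s>0$,*
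$$
\min_\Lambda\Big(\|f-f_\Lambda\|^2+\frac{\#\Lambda}n\Big)\ge cL^{p/2}\Big(|f|_s^p\,n^{-\frac{2s}{2s+1}}+\frac1n\Big).
$$
*Here $c>0$ is absolute.*

## 4 Computational considerations

Let $J$ be the number of scales needed to separate the $2n$ points. By Lemma 6(a) and a union bound over pairs, $\mathbb P\{J>j\}\lesssim n^2\gamma_0^{2j}$ with $\gamma_0<1$. Thus $J=O(\log n)$ with high probability.

*Tree and local coordinates.* These are the same as in [12], where their cost is counted as $O(Dn\log n)$, using cover trees and randomized PCA, with a constant exponential in $d$. As there, the statistical analysis treats the PCA as exact.

*Local estimators.* Given the coordinates, a step of Algorithm 1 on $B$ costs $O(n_B)$, with a constant depending on $d$ and $\ell$. Each point belongs to $O(J^2)$ pairs $B\preceq R$. Computing and validating all the $\widehat f_R$ therefore costs $O(nJ^2)$.

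*Pruning.* Splitting a cell with at most one sample point cannot reduce the validation error. The criterion is additive, so one bottom-up pass finds $\widehat{\mathcal S}$.

The cost in addition to that of [12] is thus $O(n\log^2n)$, independently of $D$.

## 5 Proofs

We rescale so that $M=1$. After removing a null set, the partitions are exact, and (A4) and $|f|\le1$ hold everywhere. The constants in $\lesssim$ are structural in Section 5.1. Afterwards they may also depend on $s$ and $\kappa$. We repeatedly use that $Tu-Tv=\chi\cdot(u-v)$ for some function $0\le\chi\le1$.

### 5.1 Basic inequalities

Let $\mathbb B_C$ be the ball with center $c_C$ and radius $2r_C$. For a polynomial $g$, put
$$
|g|_C=\sup_{\mathbb B_C}|g|,\qquad [g]_C=2r_C\sup_{\mathbb B_C}\|\nabla g\| .
$$
These balls are nested along the tree, so
$$
\operatorname{osc}_Bg\le2^{-m}[g]_C\qquad(B\in\mathcal D_m(C)). \tag{1}
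$$

The next four lemmas are proved in Appendix A. They involve structural constants $K\ge1$ and $\gamma_0\in[2^{-1/2},1)$. Each statement remains true when these are increased, so we use common values.

**Lemma 6.** *For every cell $C$ and every $g\in\mathcal V_C$:*

*(a) $\rho(B)\lesssim\gamma_0^{2m}\rho(C)$ for $B\in\mathcal D_m(C)$;*

*(b) $[g]_C\le K\operatorname{sd}_C(g)$ and $|g|_C\le K(E_Cg^2)^{1/2}$;*

*(c) each of the two events $\pm(g-E_Cg)\ge[g]_C/K$ has probability at least $1/K$ given $x\in C$;*

*(d) if $E_Cg^2\le1$, then $[g]_C\le K\operatorname{sd}_C(Tg)$.*

By (b), $|g_C-E_Cf|\le K\operatorname{sd}_C(f)$ on $C$. Martingale convergence for $f$ and $f^2$ then gives $f_C(x)\to f(x)$ for almost every $x$, as $C$ shrinks to $x$.

Let $\psi_C(x)=(z^{\otimes i})_{i=0}^{2\ell+2}$, where $z=(x-c_C)/r_C$. On $C$, the Euclidean norm of this vector is at most $\sqrt{2\ell+3}$, whatever $D$ is.

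**Lemma 7.** *Let $v=v(x,y)$ satisfy $|\mathbb E[v\mid x]|\le1$ on $C$. Suppose that $(\widehat E_C-E_C)\psi_C$ and $(\widehat E_C-E_C)(v\psi_C)$ have norm at most $\xi$, where $\xi$ is below a structural constant. Then $|\widehat P_Cv-P_Cv|_C\lesssim\xi$, and*
$$
[g]_C\le K\,\widehat{\operatorname{sd}}_C(g),\qquad |g|_C\le K(\widehat E_Cg^2)^{1/2}\qquad(g\in\widehat{\mathcal V}_C). \tag{2}
$$

The following lemma replaces orthogonality. It says that repeated projection cannot concentrate a function on one branch.

**Lemma 8.** *Let $u_C\in\mathcal V_C$, and for $B\prec C$ let $u_B=P_B(\chi_{B'}u_{B'})$, with arbitrary measurable multipliers $0\le\chi_{B'}\le1$.*

*(a) The function $u^*=\sup_{A\preceq C}|u_A|\mathbf 1_A$ satisfies $\|u^*\|_B\lesssim\gamma_0^m\|u_C\|_C$ for all $m\ge0$ and $B\in\mathcal D_m(C)$.*

*(b) With empirical spaces and projections instead, $\|u_B\|_{B,n}\lesssim\gamma_0^m\|u_C\|_{C,n}$, provided that every cell $A$ with $B\preceq A\preceq C$ satisfies (2) and $\frac12\le n_A/(n\rho(A))\le2$.*

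The last lemma bounds the part of $g_B$ that is not predicted by the parent.

**Lemma 9.** *There is a structural integer $k\ge1$ such that, for $B\in\mathcal D_k(Y)$, the polynomial $b_B=P_B(f-f_{B'})$ satisfies*
$$
\|b_B\|_B\lesssim\sum_{m\ge1}\gamma_0^m\Big(\sum_{A\in\mathcal D_m(Y)}\|W_A\|^2\Big)^{1/2}.
$$

### 5.2 Bias estimate

For a starting cell $R$, the population version of Algorithm 1 is
$$
h_R=g_R,\qquad h_B=P_B(Th_{B'})\quad(B\prec R).
$$
Its largest deviation from the oracle fits is $\delta_R=\sup_{B\preceq R}|g_B-h_B|\mathbf 1_B$.

Put $\tau=n^{-1/2}$. Let $\Lambda^\star=\Lambda(\mathcal S^\star)$ be obtained by refining every cell of $\Lambda(\mathcal T(\tau))$ for $k$ generations. Then $\#\mathcal S^\star+\#\Lambda^\star\lesssim N_0+|f|_s^pn^{p/2}$. Definition 2 and summation over dyadic ranges give, for every $\lambda>0$,
$$
\#\{A:\|W_A\|\ge\lambda\}\le a|f|_s^p\lambda^{-p},\qquad \sum_{\|W_A\|\le\lambda}\|W_A\|^2\lesssim|f|_s^p\lambda^{2-p}. \tag{3}
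$$

**Proposition 10.** $\sum_{R\in\Lambda^\star}\|\delta_R\|^2\lesssim|f|_s^p\tau^{2-p}$.

*Proof.* For $B\prec R$ and suitable multipliers,
$$
g_B-h_B=b_B+P_B\big(\chi_{B'}(g_{B'}-h_{B'})\big).
$$
With the multipliers held fixed, this recursion is linear. Its solution is the sum of the families in Lemma 8 started from the various $b_B$. Hence
$$
\sum_{R\in\Lambda^\star}\delta_R\le\sum_B\|b_B\|_B\,\phi_B, \tag{4}
$$
where $B$ ranges over the strict descendants of cells of $\Lambda^\star$, the function $\phi_B\ge0$ is supported on $B$, and $\|\phi_B\|_A\lesssim\gamma_0^m$ for $A\in\mathcal D_m(B)$.

Two cells are nested or disjoint, and a cell has at most one ancestor in each generation. So every finite family $\mathcal G$ satisfies
$$
\Big\|\sum_{B\in\mathcal G}\phi_B\Big\|^2\le2\sum_{A\in\mathcal G}\ \sum_{B\in\mathcal G,\ B\succeq A}\|\phi_B\|_A\|\phi_A\|_A\lesssim\#\mathcal G. \tag{5}
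$$
For $m\ge1$ and integers $0\le\nu_B\le a^m$, apply (5) to each of the $O(m)$ dyadic ranges of $\nu_B$. This gives $\|\sum_B\sqrt{\nu_B}\,\phi_B\|\lesssim m(\sum_B\nu_B)^{1/2}$.

Let $\mathcal F_i=\{A:2^{-i-1}\tau\le\|W_A\|<2^{-i}\tau\}$ for $i\ge0$. These families contain every strict descendant $A$ of a cell of $\Lambda(\mathcal T(\tau))$ with $\|W_A\|>0$. For $B$ as in (4), let $Y$ be its ancestor $k$ generations up, and let $\nu_B^{m,i}=\#(\mathcal F_i\cap\mathcal D_m(Y))\le a^m$. Lemma 9 gives
$$
\|b_B\|_B\lesssim\sum_{m\ge1,\,i\ge0}\gamma_0^m2^{-i}\tau\sqrt{\nu_B^{m,i}} .
$$
Moreover $\sum_B\nu_B^{m,i}\le a^k\#\mathcal F_i\lesssim|f|_s^p2^{ip}\tau^{-p}$. The norm of (4) is therefore at most a constant times
$$
\big(|f|_s^p\tau^{2-p}\big)^{1/2}\sum_{m,i}m\gamma_0^m\,2^{-i(1-p/2)} .
$$
The series converges because $p<2$, and the $\delta_R$ have disjoint supports. ∎

### 5.3 Variance estimate

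One random variable will control all sampling errors below $R$. Put $v_R=y$. For $B\prec R$, put
$$
v_B=\frac{Th_{B'}-E_BTh_{B'}}{\operatorname{osc}_Bh_{B'}},
$$
with $0/0=0$, so that $|v_B|\le1$ on $B$. Let $Z_R$ be the least $Z\ge1$ such that, for all $m\ge0$ and $B\in\mathcal D_m(R)$,
$$
\Big\|\sum_{i\le n,\ x_i\in B}(v\psi_B)(x_i,y_i)-n\rho(B)E_B(v\psi_B)\Big\|\le Z(m+1)\sqrt{1+n\rho(B)} \tag{6}
$$
for $v\in\{1,v_B\}$, and
$$
\big|\,\|u\|_{B,n}-\|u\|_B\big|\le\frac{Z(m+1)}{\sqrt n}\sup_B|u| \tag{7}
$$
for all $u=Th_B-Th_A$ with $B\prec A\preceq R$.

**Lemma 11.** *We have $\mathbb P\{Z_R>t\}\lesssim e^{-ct}$, with structural constants. The same holds if the number of samples is Poisson with mean $n$, the normalizations being unchanged.*

The proof is in Appendix A. The next bound is deterministic given $Z_R$. Call $m=m(B)$ the *depth* of $B\in\mathcal D_m(R)$, and define
$$
\omega_R=\Big(\delta_R^2+\sum_{B\prec R}W_B^2\Big)^{1/2},\qquad \mathcal L_R=\{B\prec R:\|W_B\|>t_{m(B)}\}.
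$$

**Proposition 12.** *If $\kappa$ exceeds a structural constant, there is a constant $q$ such that, for every $R$,*
$$
\|f-\widehat f_R\|_R^2\lesssim\frac{Z_R^q}n+\|\omega_R\|^2+\sum_{B\in\mathcal L_R}t_{m(B)}^2+\Big\|\sum_{B\prec R,\ B\notin\mathcal L_R}|W_B|\Big\|^2 .
$$

*Proof.* We drop the subscript $R$ from $Z,\delta,\omega,\mathcal L$. Put
$$
\gamma=\sqrt{\gamma_0}\ge2^{-1/4},\qquad \varepsilon_m=Z(m+1)\gamma^m/\sqrt n .
$$
By Cauchy–Schwarz, for $A\preceq R$, $i\ge1$ and $B\in\mathcal D_i(A)$,
$$
|Th_B-Th_A|\le|f_B-f_A|+2\delta\le3\sqrt i\,\omega\quad\text{on }B. \tag{8}
$$

Call a cell $B$ of depth $m$ *heavy* if $Z(m+1)\le\eta\sqrt{n\rho(B)}$, and *light* otherwise. Here $\eta\le1/2$ is a small structural constant. The ancestors of a heavy cell, up to $R$, are heavy. By (6), a heavy cell has $\frac12\le n_B/(n\rho(B))\le2$, and Lemma 7 applies to it with $v=v_B$ and $\xi\lesssim Z(m+1)/\sqrt{n\rho(B)}$.

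If $R$ is light, the squared error is at most $4\rho(R)\lesssim Z^2/n$. Assume it is heavy, and let $\mathcal A$ be the set of heavy visited cells.

*Step 1: the sampling error decays with depth.* Let $A\in\mathcal A$ have depth $i$. Then $[\widehat h_A]_A\le K\kappa2^{-i/2}$. For $i\ge1$ this follows from (2) and the rule for visiting. For $i=0$ it follows from Lemmas 6(b) and 7 when $\kappa$ is large. By (1), every $B\preceq A$ of depth $m$ satisfies
$$
\operatorname{osc}_B\widehat h_A\le K\kappa\,2^{-m/2}\,2^{-(m-i)/2}. \tag{9}
$$

Now let $B$ be a heavy cell on which $\widehat h_B$ is computed, and let $R=B_0,\dots,B_m=B$ be its chain of ancestors. For $i\ge1$,
$$
\widehat h_{B_i}-h_{B_i}=\widehat P_{B_i}\big(\chi_i(\widehat h_{B_{i-1}}-h_{B_{i-1}})\big)+e_i,\qquad e_i=(\widehat P_{B_i}-P_{B_i})Th_{B_{i-1}},
$$
with $0\le\chi_i\le1$. Put $e_0=\widehat h_R-h_R$, and let $\beta_i=\sqrt{\rho(B_i)}\sup_{B_i}|\widehat h_{B_i}-h_{B_i}|$, with $\beta_{-1}=0$.

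Both projections preserve constants. By (9), $\operatorname{osc}_{B_i}h_{B_{i-1}}\le K\kappa2^{-i/2}+2\beta_{i-1}/\sqrt{\rho(B_i)}$. Lemma 7 and heaviness therefore give, for $i\ge0$,
$$
\sqrt{\rho(B_i)}\,\sup_{B_i}|e_i|\le c\Big(\frac{\kappa Z(i+1)2^{-i/2}}{\sqrt n}+\eta\beta_{i-1}\Big).
$$
Expand the linear recursion. Apply Lemma 8(b) to each $e_i$ after its first projection, and return to the supremum norm by (2). We obtain
$$
\beta_m\le c'\sum_{i=0}^m\gamma^{2(m-i)}\Big(\frac{\kappa Z(i+1)2^{-i/2}}{\sqrt n}+\eta\beta_{i-1}\Big),
$$
where $c'$ is structural and independent of $\eta$. Choose $\eta$ with $c'\eta\le\gamma(1-\gamma)/2$. Dividing by $\gamma^m$ and using induction gives $\beta_m\lesssim Z\gamma^m/\sqrt n$. Together with Lemma 6(a), this shows that
$$
\sup_B|\widehat h_A-h_A|\lesssim\frac{\varepsilon_m}{\sqrt{\rho(B)}}\le\gamma^m\qquad(B\preceq A\preceq R). \tag{10}
$$

*Step 2: updates.* Let $B\in\mathcal A$ have depth $m\ge1$. Then $F_{B'}=T\widehat h_A$ for some $A\succ B$. Put $u=Th_B-Th_A$. By (9) and (10), $\operatorname{osc}_Bu\lesssim\gamma^m$. Also $\sup_B|u|\le\operatorname{osc}_Bu+\|u\|_B/\sqrt{\rho(B)}$. Hence (7) and (10) give
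$$
\big|\,\|T\widehat h_B-F_{B'}\|_{B,n}-\|u\|_B\big|\le\tfrac12\|u\|_B+c_1\varepsilon_m \tag{11}
$$
for a constant $c_1\ge1$. Let $\mathcal U$ be the set of updated cells in $\mathcal A$, including $R$. By (10) and (11),
$$
\|F_B-Th_B\|_B\lesssim
\begin{cases}\varepsilon_m,&B\in\mathcal U,\\ t_m+\varepsilon_m,&B\in\mathcal A\setminus\mathcal U.\end{cases} \tag{12}
$$

By (6), a light cell has $n_B\lesssim Z^2(m+1)^2$. We can therefore choose $1\le m_1\lesssim\log(2Z)$ such that, for $m\ge m_1$, no light cell of depth $m$ is visited and $c_1\varepsilon_m\le t_m/(2m^2)$. The number of cells of depth less than $m_1$ is at most polynomial in $Z$. Thus, for some $q$,
$$
\sum_{m(B)<m_1}\varepsilon_{m(B)}^2+\sum_{B\text{ light and visited}}\rho(B)\lesssim\frac{Z^q}n. \tag{13}
$$
If $B\in\mathcal U$ has depth $m\ge m_1$, then (11) and (8) give $t_m\le3\|u\|_B\le9\sqrt m\,\|\omega\|_B$. So $\varepsilon_m^2\lesssim m^{-3}\|\omega\|_B^2$. Cells of equal depth are disjoint, and hence
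$$
\sum_{B\in\mathcal U}\varepsilon_{m(B)}^2\lesssim\frac{Z^q}n+\|\omega\|^2. \tag{14}
$$

From now on, set $F_B=F_{B'}$ for every $B\prec R$ outside $\mathcal A$, and let $F$ be the resulting output. It differs from $\widehat f_R$ only on light visited cells. By (13), it suffices to bound $\|f-F\|_R$.

*Step 3: where the recursion stops.* Call $X\prec R$ an *exit* if $X\notin\mathcal A$ and $X'\in\mathcal A$. Exits are disjoint. We claim that an exit of depth $m$ satisfies
$$
2^{-m/2}\sqrt{\rho(X)}\lesssim\varepsilon_m+\|\omega\|_X. \tag{15}
$$
If $X$ is light, or is heavy with $n_X<2^{m/4}$, then $\sqrt{n\rho(X)}\lesssim Z(m+1)2^{m/8}$. This gives (15).

Otherwise $X$ is heavy and $\kappa2^{-m/2}<\widehat{\operatorname{sd}}_X(\widehat h_X)\le1$. The last inequality holds because $\widehat h_X$ is the projection of a function bounded by $1$. Fix an integer $k_1$ with $K^22^{-k_1/2}\le1/2$, and require $\kappa\ge2^{k_1/2}$. Then $m>k_1$, so $X$ has an ancestor $Y\in\mathcal A$ lying $k_1$ generations up. Since $E_Xh_X^2\le1$, Lemma 6(d) and (10) give
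$$
\kappa2^{-m/2}\le K\operatorname{sd}_X(Th_X)+\frac{c\,\varepsilon_m}{\sqrt{\rho(X)}}
\le K\operatorname{osc}_X\widehat h_Y+c'\,\frac{\|Th_X-Th_Y\|_X+\varepsilon_m}{\sqrt{\rho(X)}} .
$$
By (9), $K\operatorname{osc}_X\widehat h_Y\le\frac12\kappa2^{-m/2}$. Absorbing this term and using (8) proves (15).

For any exit $X$, let $z\in[-1,1]$ be a value of $F_{X'}$ on $X$. By (9), $|F_{X'}-z|\lesssim2^{-m/2}$ on $X$. By (12) and (15),
$$
\|h_X-z\|_X\le\|Th_{X'}-z\|_X\lesssim t_m+\varepsilon_m+\|\omega\|_X .
$$
Since $h_B-z=P_B(Th_{B'}-Tz)$, Lemma 8(a) applies to the family $(h_B-z)_{B\preceq X}$. With Lemma 6(a) and (15), it shows that $G_X=\sup_{B\preceq X}|F_B-Th_B|\mathbf 1_B$ satisfies
$$
\|G_X\|_B\lesssim\gamma^i\big(t_m+\varepsilon_m+\|\omega\|_X\big)\qquad(B\in\mathcal D_i(X),\ i\ge0).
$$
The exits with $\|\omega\|_X>t_m+\varepsilon_m$ thus have $\sum_X\|G_X\|^2\lesssim\|\omega\|^2$. For each remaining exit, the inequalities $\gamma^it_m\lesssim t_{m+i}$ and $\gamma^i\varepsilon_m\le\varepsilon_{m+i}$ give
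$$
\|F_B-Th_B\|_B\lesssim t_{m(B)}+\varepsilon_{m(B)}\qquad(B\preceq X). \tag{16}
$$

*Step 4: conclusion.* Let $H=\sup_{B\in\mathcal U\cup\mathcal L}|F_B-Th_B|\mathbf 1_B$. Bound the terms at or below an exit of the first kind by $G_X$. For all other terms, bound the squared supremum by the sum of squares. By (12)–(14) and (16),
$$
\|H\|^2\lesssim\frac{Z^q}n+\|\omega\|^2+\sum_{B\in\mathcal L}t_{m(B)}^2 .
$$
Given $x\in R$, let $B$ be the finest cell of $\mathcal U\cup\mathcal L$ containing it. Then $F(x)=F_B(x)$. For almost every $x$, the difference $f(x)-f_B(x)$ is the sum of the later increments, none of which is indexed by $\mathcal L$. Therefore
$$
|F-f|\le H+\delta+\sum_{A\prec R,\ A\notin\mathcal L}|W_A|\quad\text{almost everywhere on }R.
$$
If there is no finest such cell, the same inequality follows by letting $B$ shrink to $x$ within $\mathcal L$, since $\mathcal U$ is finite. Taking norms finishes the proof. ∎

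### 5.4 Proof of Theorem 3

Sum Proposition 12 over $R\in\Lambda^\star$. Proposition 10 and (3) give $\sum_R\|\omega_R\|^2\lesssim|f|_s^p\tau^{2-p}$. By (3), the sums over $\mathcal L_R$ total at most $a|f|_s^p\sum_mt_m^{2-p}$. Cells at equal depth below $\Lambda^\star$ are disjoint. So the triangle inequality over depths and (3) bound the sum of the last terms by a constant times $|f|_s^p(\sum_mt_m^{1-p/2})^2$. Since $t_m=\tau e^{-\sqrt m}$ and $\tau^{2-p}=n^{-2s/(2s+d)}$,
$$
\|f-\widehat f_{\mathcal S^\star}\|^2\lesssim|f|_s^p\,n^{-\frac{2s}{2s+d}}+\frac1n\sum_{R\in\Lambda^\star}Z_R^q. \tag{17}
$$

Next, condition on the first $n$ samples. For a function $|u|\le1$, the excess loss $\mathcal E=(y-u(x))^2-(y-f(x))^2$ has mean $\|u-f\|^2$, and $\mathbb E|\mathcal E|^i\le i!\,c^i\|u-f\|^2$ for $i\ge2$. By Bernstein's inequality, with probability at least $1-2e^{-t}$ its validation average is within $\frac12\|u-f\|^2+c't/n$ of its mean. Here $c,c'$ are structural.

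A subtree with $i$ nodes is encoded by one bit for each root and each child of its nodes. So there are at most $2^{N_0+ai}$ such subtrees. Apply the preceding bound to every $\widehat f_{\mathcal S}$, with $t$ replaced by $t+N_0+(a+1)\#\mathcal S$. If $\kappa\ge c'(a+1)$, a union bound and the minimality of $\widehat{\mathcal S}$ give, with probability at least $1-4e^{-t}$,
$$
\|f-\widehat f\|^2\le3\|f-\widehat f_{\mathcal S^\star}\|^2+\frac{4\kappa(\#\mathcal S^\star+N_0+t)}n. \tag{18}
$$
Lemma 11 gives $\mathbb EZ_R^q\lesssim1$. Integrating the tail bound (18) and using (17) proves (a).

For (b), put $N=(|f|_s^p+N_0)n^{p/2}$ and $w=N^{1/(q+1)}$, and recall that $\#\Lambda^\star\lesssim N$. Suppose first that the sample size is Poisson with mean $n$. Then the $Z_R$, $R\in\Lambda^\star$, are independent, since they depend on the samples in disjoint cells. They are all at most $w$, except with probability $\lesssim Ne^{-cw}$. Chernoff's bound for variables in $[0,w^q]$ gives
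$$
\sum_R\min(Z_R,w)^q\le2\sum_R\mathbb EZ_R^q+w^{q+1}\lesssim N,
$$
except with probability $e^{-w}$.

The Poisson size equals $n$ with probability at least $1/(e\sqrt n)$. For the actual sample, $\sum_RZ_R^q\lesssim N$ therefore fails with probability $\lesssim\sqrt n\,Ne^{-c''w}$. As $N\ge n^{p/2}$, this is at most $c_0\exp(-n^{1/c_0})$ for large $c_0$. Now use (17), and (18) with $t=N$. ∎

## Appendix A. Additional proofs

Consider polynomials of degree at most $\ell$ in $d$ orthonormal coordinates of $(x-c_C)/r_C$. On this space, $|g|_C$ is equivalent to the norm of the coefficients, and $[g]_C$ to the norm of the nonconstant coefficients. The constants depend only on $d$ and $\ell$. We use this throughout.

**Proof of Lemma 6.** (a) For $C\in\Lambda_j$ and $B\in\mathcal D_m(C)$,
$$
\theta_34^{-j}\le\operatorname{tr}\Sigma_C\le E_C\|x-c_B\|^2\le r_C^2\Big(4^{-m}+4\Big(1-\frac{\rho(B)}{\rho(C)}\Big)\Big).
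$$
For a fixed large $m$, this gives $\rho(B)/\rho(C)\le1-\theta_3/(8\theta_2^2)$. Now iterate.

(b) The first inequality implies the second, because $|g|_C\le|E_Cg|+2[g]_C$. We prove it by induction on the degree. In degree at most one it follows from (A5).

In higher degree, normalize $[g]_C=1$. The induction hypothesis, applied to the $d$ components of $\nabla g$ in $V_C$, gives $E_C\|2r_C\nabla g\|^2\ge2c$ for a structural $c>0$. The integrand is at most $1$, so it is at least $c$ with conditional probability at least $c$. For every $m$, some $B\in\mathcal D_m(C)$ with $\rho(B)\ge ca^{-m}\rho(C)$ therefore contains a point $x_0$ with $\|2r_C\nabla g(x_0)\|^2\ge c$.

On $B$, the polynomial $g$ differs from its linearization at $x_0$ by $O(4^{-m})$. Since $\nabla g(x_0)\in V_C$, (A5) and (A6) give
$$
\operatorname{sd}_B(g)\ge(\lambda_d^B)^{1/2}\|\Pi_B\nabla g(x_0)\|-O(4^{-m})\ge c'2^{-m}-O(4^{-m}).
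$$
Fix a large structural $m$, and use $\operatorname{sd}_C(g)^2\ge\operatorname{sd}_B(g)^2\rho(B)/\rho(C)$.

(c) Let $K_1$ be the constant in (b), and put $u=g-E_Cg$ and $v=\operatorname{sd}_C(g)$. We may assume $v>0$. From $|u|\le K_1v$ we get $E_Cu_+=E_Cu_-\ge v/(2K_1)$. So each event $\pm u\ge v/(4K_1)$ has probability at least $1/(4K_1^2)$. This proves (c) with the constant $K_2=4K_1^2$.

(d) By symmetry, assume $0\le E_Cg\le1$. Note that $[g]_C/K_2\le1$. On the two events in (c), we have $Tg\ge E_Cg$ and $Tg\le E_Cg-[g]_C/K_2$ respectively. Hence $\operatorname{sd}_C(Tg)\ge[g]_C/K_2^2$. ∎

**Proof of Lemma 7.** The empirical covariance satisfies $\|\widehat\Sigma_C-\Sigma_C\|\le3\xi r_C^2$. By [21, Theorem 2], the two principal subspaces have orthonormal frames $U,\widehat U$ with
$$
\|\widehat U-U\|\le\frac{2^{3/2}\sqrt d\,\|\widehat\Sigma_C-\Sigma_C\|}{\lambda_d^C-\lambda_{d+1}^C}\lesssim\xi .
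$$
Let $\varphi$ and $\widehat\varphi$ be the vectors of monomials of degree at most $\ell$ in $U^\top z$ and $\widehat U^\top z$. They span $\mathcal V_C$ and $\widehat{\mathcal V}_C$. On $\mathbb B_C$ they are bounded and differ by $O(\xi)$.

Whatever $\widehat U$ is, each entry of $\widehat\varphi$ or $\widehat\varphi\widehat\varphi^\top$ is a linear functional of $\psi_C$ of norm one. Consequently
$$
\|\widehat E_C\widehat\varphi\widehat\varphi^\top-E_C\varphi\varphi^\top\|+\|\widehat E_C(v\widehat\varphi)-E_C(v\varphi)\|\lesssim\xi .
$$
By Lemma 6(b), the least eigenvalue of $E_C\varphi\varphi^\top$ is bounded below by a positive structural constant. For small $\xi$ the same is true of the empirical matrix. This gives the second inequality in (2), and applying it to $g-\widehat E_Cg$ gives the first. Finally $\|E_C(v\varphi)\|\lesssim1$, so the solutions of the two normal equations are bounded and differ by $O(\xi)$. ∎

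**Proof of Lemma 8.** Normalize $\|u_C\|_C=1$. The inequality $(1-\chi)^2\le1-\chi^2$ and Pythagoras' theorem give
$$
\|u_B-u_{B'}\|_B^2\le2\big(\|u_{B'}\|_B^2-\|u_B\|_B^2\big). \tag{19}
$$
In particular, $\|u_B\|_B$ does not increase along a branch. For $B\in\mathcal D_m(C)$, telescoping and Cauchy–Schwarz yield
$$
\|u_B\|_B\le K\sqrt{\rho(B)/\rho(C)}+\sqrt{2m(1-\|u_B\|_B^2)} .
$$
Fix $m$ so that the first term is at most $1/2$. The inequality then bounds $\|u_B\|_B$ by a structural constant smaller than $1$. Iterating, and increasing $\gamma_0$, we get for all $m$
$$
\|u_B\|_B\lesssim\gamma_0^m\qquad(B\in\mathcal D_m(C)). \tag{20}
$$
This argument uses only Pythagoras' theorem and Lemma 6(a, b) along one chain. It therefore also proves (b).

We next show that $\|u^*\|\lesssim1$. With sums over $B\in\mathcal D_m(C)$, define
$$
u_m=\sum_Bu_B\mathbf 1_B,\qquad S_m=\sum_B(E_Bu_B^2)\mathbf 1_B,\qquad o_m^2=\sum_B\rho(B)\operatorname{sd}_B(u_B)^2\le1 .
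$$
By (19), $(S_m)$ is a nonnegative supermartingale on $C$, and $\sum_m\|u_{m+1}-u_m\|^2\le2$. By (1) and Lemma 6(b),
$$
o_{m+i}\le K2^{-i}o_m+\|u_{m+i}-u_m\| .
$$
Taking a fixed $i$ with $K2^{-i}\le1/2$ gives $\sum_mo_m^2\lesssim1$. The root mean squares of $u_{B'}$ on $B$ and on $B'$ differ by at most $\operatorname{osc}_{B'}u_{B'}$. Hence
$$
\|\sqrt{S_{m+1}}-\sqrt{S_m}\|\le\|u_{m+1}-u_m\|+Ko_m,
$$
and the squares of these norms have a bounded sum.

We use a pathwise inequality of Davis type, following Burkholder's method [6]. Let $\Phi(x,y)=y+x^2/y$. For $0\le x\le y$, $y>0$ and $z\ge0$,
$$
\Phi(z,\max(y,z))-\Phi(x,y)-\frac{2x}y(z-x)\le8(\sqrt z-\sqrt x)^2 .
$$
Indeed, the left side equals $(z-x)^2/y$ if $z\le y$. If $z>y$, it equals $(y-x)(2z-x-y)/y\le2(z-x)^2/z$.

Apply this with $x=S_m$, $y=\max_{i\le m}S_i$ and $z=S_{m+1}$. By the supermartingale property, $\frac xy(z-x)$ has nonpositive integral. Summing over $m$ gives $\int\sup_mS_m\,d\rho\lesssim1$. Since $u^*\le K\sup_m\sqrt{S_m}$, we obtain $\|u^*\|\lesssim1$.

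Finally, let $B\in\mathcal D_m(C)$. The bound just proved, started from $B$, shows with (20) that the cells $A\preceq B$ contribute $O(\gamma_0^m)$ to $\|u^*\|_B$. Each of the $m$ ancestors $A$ contributes
$$
\|u_A\|_B\le K\sqrt{\rho(B)/\rho(A)}\,\|u_A\|_A\lesssim\gamma_0^m .
$$
Increasing $\gamma_0$ absorbs the factor $m+1$. ∎

**Proof of Lemma 9.** Without truncation we would have $b_B=P_BW_B$, so the work is to control the truncated part. Put
$$
e_B=g_B-f_B,\qquad \alpha_B=\rho(B)^{-1/2}\int_B|e_B|\,d\rho,\qquad o_B=[g_B]_B\le K .
$$
Then $b_B=P_B(W_B+e_B)$. Duality and Lemma 6(b) give $\|b_B\|_B\le\|W_B\|+K\alpha_B$. Since $|E_Bg_B|\le1$, we also have $\alpha_B\le o_B\sqrt{\rho(B)}$.

Fix $k$ with $K^22^{-k}\le1/4$. For any cell $C$ and $A\in\mathcal D_k(C)$, put $w_A=\|f_A-f_C\|_A/\sqrt{\rho(A)}$. Lemma 6(d) and (1) give
$$
o_A\le\frac{o_C}{4K}+Kw_A. \tag{21}
$$
Call $A$ *flat* if $o_A\le1/2$. If $A$ is not flat, (21) gives $o_A\le2Kw_A$, and thus
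$$
\alpha_A\le3K\|f_A-f_C\|_A. \tag{22}
$$

Now let $C$ be flat, and assume by symmetry that $E_Cf\ge0$. Then $g_C\ge-1/2$ on $C$, so $e_C\ge0$. Projections preserve means, whence
$$
\sqrt{\rho(C)}\,\alpha_C=\int_C(f-f_C)\,d\rho=\sum_{A\in\mathcal D_k(C)}\int_A(e_A+f_A-f_C)\,d\rho. \tag{23}
$$
By Lemma 6(c), the cells $A\in\mathcal D_k(C)$ that meet $\{g_C\le1-o_C/K\}$ carry at least a fraction $1/K$ of the mass of $C$. On each of them, (1) gives $|g_C|\le1-o_C/(2K)$.

These cells also satisfy (22). This is trivial if $e_A$ vanishes on $A$. Otherwise $|f_A|=1$ somewhere on $A$, so $|f_A|\ge1-o_A$ throughout $A$. Then $o_C/(2K)\le o_A+w_A$, and (21) gives $o_A\le3Kw_A$.

The cells for which (22) fails are therefore flat and carry at most a fraction $1-1/K$ of the mass. Cauchy–Schwarz in (23) gives, with sums over $\mathcal D_k(C)$,
$$
\alpha_C\le\sqrt{1-1/K}\,\Big(\sum_{A\text{ flat}}\alpha_A^2\Big)^{1/2}+4K\Big(\sum_A\|f_A-f_C\|_A^2\Big)^{1/2}.
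$$
Let $\Gamma_i^2$ be the sum of $\alpha_C^2$ over the flat cells of $\mathcal D_{ik}(Y)$, so that $\Gamma_i\le1$. Let $\Omega_m^2=\sum_{A\in\mathcal D_m(Y)}\|W_A\|^2$. Minkowski's inequality gives
$$
\Gamma_i\le\sqrt{1-1/K}\;\Gamma_{i+1}+4K\sum_{m=ik+1}^{(i+1)k}\Omega_m .
$$
Iterating, $\Gamma_1\lesssim\sum_m\gamma_0^m\Omega_m$ once $\gamma_0\ge(1-1/K)^{1/(2k)}$. If $B\in\mathcal D_k(Y)$ is flat, then $\alpha_B\le\Gamma_1$. Otherwise (22), with $C=Y$, gives $\alpha_B\le3K\sum_{m=1}^k\Omega_m$. Finally $\|W_B\|\le\Omega_k$. ∎

**Proof of Lemma 11.** We use Bernstein's inequality in a Hilbert space [15]. If independent centered vectors satisfy $\sum_i\mathbb E\|X_i\|^r\le\frac12r!\,VH^{r-2}$ for all integers $r\ge2$, then
$$
\mathbb P\Big\{\Big\|\sum_iX_i\Big\|\ge x\Big\}\le2\exp\Big(-\frac{x^2}{2V+2Hx}\Big).
$$
All functions in (6) and (7) are deterministic. In (6) we can take $V\lesssim n\rho(B)$ and $H\lesssim1$. So (6), with $Z(m+1)$ replaced by $t\ge1$, fails with probability at most $2e^{-ct}$.

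For (7), put $S=n\|u\|_{B,n}^2/\sup_Bu^2$, a sum of independent variables in $[0,1]$. Except with probability $2e^{-ct}$, we have $|S-\mathbb ES|\le t\sqrt{1+\mathbb ES}$, which implies $|\sqrt S-\sqrt{\mathbb ES}|\le2t$.

At depth $m$ there are at most $(m+2)a^m$ inequalities. For $t$ above a structural constant, therefore,
$$
\mathbb P\{Z_R>t\}\lesssim\sum_{m\ge0}(m+2)a^me^{-c't(m+1)}\lesssim e^{-c't},
$$
and smaller $t$ are trivial. For a Poisson sample, apply each individual bound to $n'$ samples, each kept with probability $n/n'$, and let $n'\to\infty$ before taking the union bound. ∎

**Proof of Proposition 1.** Fix $\epsilon>0$. Let $\Pi$ be the tangent projector at a point of $C$. By compactness, if $j_{\min}$ is large, then $\|(I-\Pi)(x-x')\|\le\epsilon\|x-x'\|$ for all $x,x'\in C$, uniformly in $C$. For $B\preceq C$ and a unit vector $\nu$ with $\Pi\nu=0$,
$$
\lambda_d^B\|\Pi_B\nu\|^2\le\nu^\top\Sigma_B\nu\le\epsilon^2\operatorname{tr}\Sigma_B\le\epsilon^2r_B^2 .
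$$
The projectors have equal rank, so $\|\Pi_B-\Pi\|=\|\Pi_B(I-\Pi)\|\le\epsilon\theta_2\sqrt{d/\theta_3}$. Choose $\epsilon$ to make this at most $1/4$. Then $\|\Pi_B-\Pi_C\|\le1/2$. ∎

**Proof of Proposition 4.** Consider the functions $f=\epsilon\sum_{C\in\Lambda_j}\pm\mathbf 1_C$, with $\epsilon=cL2^{-js}$. At scales $i\ge j$ we have $\Delta_C=0$. At scales $i<j$ we have $\Delta_C\le2\epsilon\sqrt{\rho(C)}\lesssim\epsilon2^{-id/2}$. Since $d(1-p/2)=sp$,
$$
\#\mathcal T(\tau)\lesssim\min\{(\epsilon/\tau)^2,2^{jd}\}\le(\epsilon/\tau)^p2^{jsp}=(cL/\tau)^p .
$$
Thus $|f|_s\le L$ for small $c$.

Choose $j$ with $2^{j(2s+d)}\asymp nL^2$. For large $n$ we have $j\ge j_{\min}$ and $\epsilon\le M$. Changing one sign gives a Kullback–Leibler divergence $O(n\epsilon^22^{-jd})=O(1)$. Assouad's lemma [19, Theorem 2.12] then says that every estimator of the signs errs, in the worst case, on a constant fraction of them in expectation.

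Estimate the sign on $C$ by that of $E_C\widetilde f$. Each error costs at least $\epsilon^2\rho(C)$ in squared norm. The risk is therefore $\gtrsim\epsilon^2\asymp L^pn^{-2s/(2s+d)}$. ∎

**Proof of Proposition 5.** Let $e_0,\dots,e_L$ be an orthonormal basis. For $0\le i\le L$, put
$$
u_i=e_0+L^{-1/2}\sum_{r>i}e_r,\qquad I_i^\pm=\Big\{\pm\frac{t\,u_i}{\|u_i\|^2}:\ \tfrac23\,4^{-i}\le t\le4^{-i}\Big\}.
$$
Let $\Theta_i$ be the linear isometry that fixes $u_i$ and negates its orthogonal complement. Define
$$
G_L=I_L^+\cup I_L^-,\qquad G_i=I_i^+\cup I_i^-\cup G_{i+1}\cup\Theta_iG_{i+1}\quad(i<L).
$$
Give the pieces of each union equal mass, spread uniformly on segments, so that $\rho(G_i)=4^{-i}$. Let $f=\langle u_0,\cdot\rangle$.

The set $G_i$ lies in the span of $e_0,e_{i+1},\dots,e_L$. On it, $f=\langle u_i,\cdot\rangle$, $0<|f|\le4^{-i}$ and $\|x\|\le4^{-i}$. Its pieces are disjoint: the values of $f$ separate $I_i^\pm$ from the rest, and the $e_{i+1}$ coordinate vanishes on $G_{i+1}$ but nowhere on $\Theta_iG_{i+1}$.

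Place $G_i$ and its copies at scales $2i$ and $2i+1$, make their pieces their children, and bisect segments at each later scale. Then $\#\Lambda_j\lesssim\sum_{i\le j/2}2^i2^{j-2i}\lesssim2^j$. By symmetry, $G_i$ is centered and $u_i$ is an eigenvector of its covariance. Its eigenvalue is at least $16^{-i}/9$, and the others are at most $16^{-i}/32$. So (A1)–(A5) hold with absolute constants. On every cell, $f$ is affine in the principal coordinate.

Now translate $G_L$, but none of its copies, by $\epsilon w$, where $w=L^{-1/2}\sum_{r\ge1}e_r$. Carry the values of $f$ along. For small $\epsilon$ the assumptions persist, truncation is inactive, and the fits remain exact on all cells other than $G_0,\dots,G_{L-1}$.

On $G_i$, the mean of $x$ moves by $\epsilon4^{i-L}w$. Both $x$ and $f$ had mean zero on $G_L$. So the covariance of $x$ changes by $O(\epsilon^2)$, and the covariance of $x$ with $f$ is unchanged. Since $\langle u_i,w\rangle=1-i/L$,
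$$
f_{G_i}-f=\epsilon\,(1-i/L)\big(\mathbf 1_{G_L}-4^{i-L}\big)+O_L(\epsilon^2)\quad\text{on }G_i .
$$
Put $\lambda=\epsilon2^{-L}/L$. For small $\epsilon$, the only nonzero corrections occur when some $G_i$, $i<L$, is split. They satisfy
$$
\Delta_{G_i}\le\lambda\big(1+3(L-i)2^{i-L}\big)+O_L(\epsilon^2)\le3\lambda .
$$
On the other hand, $\|f-f_{G_i}\|_{G_i}\ge L\lambda/3$ for $i\le L/2$. Taking $\mathcal S$ to be the root in (QO) gives $L^2\lambda^2/9\le9QL\lambda^2$, that is, $Q\ge L/81$.

Finally, $|f|_s^p\le2L(3\lambda)^p$. With $n=\lceil1/(L\lambda^2)\rceil$, this gives $|f|_s^pn^{p/2-1}+1/n\lesssim L^{1-p/2}/n$. A partition either has more than $L/2$ cells, or has some $G_i$ with $i\le L/2$ as one of its cells. In both cases $\|f-f_\Lambda\|^2+\#\Lambda/n\gtrsim L/n$. ∎
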